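# Unlabeled Data Can Be Far Out-Of-Domain and Still Improve Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far unlabeled data can lie from the target domain while still making the number of labels independent of the dimension $d$. The target is a Gaussian mixture with an unknown common covariance. The unlabeled samples are displaced arbitrarily, subject only to a relative root-mean-square displacement of at most $\alpha$ in each direction. Every sample may therefore move by $\alpha\sqrt d$, and no inliers need remain. Our method is a semidefinite program that transports the unlabeled samples back toward a Gaussian and keeps the few directions in which this fails. We obtain three results. 1) We give a dimension-free formula for the best risk attainable with boundedly many labels, and attain it in polynomial time. For two Gaussians, learning is possible exactly when $\alpha$ is below half the Wasserstein distance between a one-dimensional mixture and a Gaussian. 2) For $K$ components and small $\alpha$, $\tilde O(d^{K+1})$ unlabeled samples give excess risk $O(\alpha^2)$, while $\tilde O(d^K)$ suffice without shift. Low-degree lower bounds match both exponents. 3) If only the one-dimensional marginals of the two domains are required to be close, the problem is low-degree hard for every number of unlabeled samples.

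## 1 Introduction

Unlabeled data is cheap, but it often comes from other instruments or populations than the data to be classified. Such a difference is seldom confined to a few outliers. A new scanner alters every pixel of every image, so in dimension $d$ each sample moves by a distance of order $\sqrt d$.

Saberi et al. (2024) asked when $n$ out-of-domain unlabeled samples can replace labeled ones. They studied two Gaussian classes, with unlabeled data from a second Gaussian mixture whose parameters differ by $\alpha$. In the isotropic case, their bound makes the number $m$ of labels independent of $d$ when $\alpha=O(1/d)$ and $n=\Omega(d^3)$. They left larger shifts, lower bounds and impossibility results open.

This paper answers these questions in the regime of dimension-free label complexity, for an unknown covariance and a shift of arbitrary form. The difficulty is that whitening leaves no trace of the classes in the first two moments. The classes must be found from higher moments, which the shift can change without bound. Removing outliers does not help, since every sample may have moved. We move the samples back instead.

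Sections 1.1–1.3 cover earlier work, our contributions and notation. Section 2 defines the problem, Section 3 gives the method, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appendices.

### 1.1 Prior works

Gaussian mixtures are the standard test case for the value of unlabeled data, both in-domain (Carmon et al., 2019) and out-of-domain (Deng et al., 2021; Saberi et al., 2024). For spherical noise and no shift, Ţifrea et al. (2023) found the minimax rates, and Azar & Nadler (2024) studied computational limits under sparsity. With an unknown covariance, Davis et al. (2021) cluster two well-separated Gaussians efficiently from $\tilde O(d^2)$ clean samples and give evidence that this exponent is necessary. See also Mao & Wein (2021) and Dudeja & Hsu (2022).

Robust algorithms for mixtures and classifiers (Kane, 2021; Bakshi et al., 2022; Klivans et al., 2025) assume that a constant fraction of the samples is untouched. Spectral clustering tolerates perturbations of small operator norm (Kumar & Kannan, 2010), but only when the separation dominates the noise in every direction. Nietert et al. (2024) and Pittas & Pensia (2025) let all samples move, and the latter also bound the motion direction by direction. Their guarantees concern means, principal components and estimation in Wasserstein-type distances, and do not locate hidden clusters. Our two notions of shift are relative versions of the subspace-robust and projection-robust distances of Paty & Cuturi (2019).

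Several ingredients come from earlier work. Kothari & Steurer (2017) use sum-of-squares to find the closest well-behaved distribution in total variation. Dimension reduction by the gradient covariance of a polynomial appears in Diakonikolas et al. (2021). Growing a subspace by conditioning on grid cells appears in Diakonikolas et al. (2025), for Gaussian features with noisy labels. Our refinement step uses the identity of Blanchard et al. (2006), and our hard instances use the moment-matching method of Diakonikolas et al. (2017).

### 1.2 Main contributions

To our knowledge, this is the first efficient learner for mixtures with unknown covariance under arbitrary displacements of size $\Omega(\sqrt d)$.

(i) Theorem 4.2 identifies the optimal risk as a function of $\alpha$, for every Gaussian mixture with a common covariance. With polynomially many unlabeled samples, an efficient learner matches a learner that knows the unlabeled distribution and has unlimited time. Corollary 4.3 gives the critical shift for two Gaussians in closed form.

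(ii) Theorem 4.4 gives a sample-efficient version. For two Gaussians and small constant $\alpha$, it yields excess risk $O(\alpha^2+1/m)+o(1)$ from $\tilde O(d^3)$ unlabeled samples. The order $\alpha^2$ is optimal.

(iii) Theorem 4.5 shows that every fixed positive shift costs a full factor $d$ in unlabeled samples, and that a natural weakening of our shift condition makes the problem hard for all $n$. These computational bounds hold in the low-degree model. The lower bound in (i) is unconditional.

### 1.3 Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal W_2$ for the quadratic Wasserstein distance. The standard Gaussian law in any dimension is $\gamma$, its $L^2$ norm is $\|\cdot\|_\gamma$, and its one-dimensional tail function is $\mathcal Q$. The $h_\beta$ are the orthonormal Hermite polynomials, and $\Phi_\ell=(h_\beta)_{|\beta|\le\ell}$. For numbers $f_1,\dots,f_n$, put $\|f\|_n^2=\frac1n\sum_i f_i^2$.

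Risk means in-domain misclassification probability, and $R^*$ is the Bayes risk. For a linear map $\Psi$, $R(\Psi)$ is the least risk of a classifier that sees only $\Psi X$. Limits are taken as $d\to\infty$, and in upper bounds $d^2\le n\le d^{O(1)}$. Constants never depend on $d,m,n$.

**Definition 1.1.** A *pseudo-expectation* of degree $2k$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $z\in\mathbb R^d$ of degree at most $2k$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le k$.

Pseudo-expectations satisfy the Cauchy–Schwarz inequality. They also respect every polynomial inequality of degree at most $2k$ in a single linear form $v\cdot z$, because nonnegative univariate polynomials are sums of squares.

## 2 Problem definition

Fix $r\ge1$ and a law $\pi$ of $(\xi,y)\in\mathbb R^r\times\{\pm1\}$ of the form
$$\xi=\zeta+\Gamma^{1/2}G_0,\qquad \mathbb E\zeta=0,\qquad \operatorname{Cov}\xi=I,\qquad\Gamma\succ0 .$$
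Here $\zeta$ is bounded and $G_0\sim\gamma$ is independent of $(\zeta,y)$. Without loss of generality, the support of $\zeta$ spans $\mathbb R^r$. Append $d-r$ independent standard Gaussians to $\xi$ to obtain $Z\in\mathbb R^d$. Let $\iota$ be the inclusion of $\mathbb R^r$ as the first $r$ coordinates.

The in-domain distribution $P_0=P_{\pi,T}$ is the law of $(X,y)$, where $X=TZ$ and $T$ is unknown and invertible. We assume $I\preceq TT^\top\preceq\kappa I$ for a constant $\kappa$. Every centered finite Gaussian mixture with a common nonsingular covariance has the form $P_{\pi,T}$. Constants, including those used by the algorithms, may depend on $\pi$.

The *two-Gaussian model* is $X\mid y\sim N(y\mu,\Sigma)$, with $y$ uniform and $\Delta^2=\mu^\top\Sigma^{-1}\mu>0$ fixed. In this case $r=1$, and $\xi$ has the law $\nu_\Delta$ of $(\Delta y+G_0)/\sqrt{1+\Delta^2}$.

**Definition 2.1.** A law $P_1$ on $\mathbb R^d$ is an *$\alpha$-shift* of $P_0$ if $X'\sim P_1$ can be coupled with $X$ so that
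$$\mathbb E\,(X'-X)(X'-X)^\top\preceq\alpha^2\operatorname{Cov}X. \tag{1}$$
It is a *sliced $\alpha$-shift* if $\mathcal W_2(v\cdot X',v\cdot X)^2\le\alpha^2\operatorname{Var}(v\cdot X)$ for all $v$. In the sliced version, the coupling may depend on $v$.

Condition (1) covers the whole $\mathcal W_2$-ball of radius $\alpha$. Up to a constant factor in $\alpha$, it also covers the Gaussian shifts $|\mu_1-\mu|\le\alpha$, $\|\Sigma_1-\Sigma\|\le\alpha$ of Saberi et al. It further allows laws at $\mathcal W_2$-distance $\alpha\sqrt d$ and total variation distance $1$.

The learner receives $m$ samples from $P_0$ and $n$ samples $X_i'$ from an unknown $\alpha$-shift $P_1$, all independent. Its goal is a classifier of small risk, with $m$ independent of $d$.

## 3 Proposed method: Gaussianizing Transport (GT) training

First replace by $0$ every $X'_i$ with $|X_i'|^2>d\log^2d$. Then whiten:
$$H=\Big(\frac1n\sum_iX_i'X_i'^\top\Big)^{-1/2},\qquad x_i=HX_i' .$$

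The Hermite coefficients of $Z$ of any fixed degree have bounded Euclidean norm, whatever $d$ is. We look for the cheapest transport of the $x_i$ to a distribution with this property. The destination of each point is represented by a pseudo-expectation.

**Definition 3.1 (GT program).** Let $\mathcal B$ be a partition of $\{1,\dots,n\}$, let $\ell\ge2$, and let $\eta>0$. Let $\Lambda=\Lambda(\ell,\pi)$ be a large constant and $L=\Lambda+d^{\ell+1}\log^2d/n$. The variables are pseudo-expectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_n$ of degree $2\ell+2$ and polynomials $g_B$, $B\in\mathcal B$, of degree at most $2\ell$. Write $\bar{\mathbb E}_B=\frac1n\sum_{i\in B}\tilde{\mathbb E}_i$ and $\bar{\mathbb E}=\sum_B\bar{\mathbb E}_B$, where the argument may depend on $i$. The program is
$$\begin{aligned}\text{minimize}\quad&\big\|\bar{\mathbb E}\,(z-x_i)(z-x_i)^\top\big\|\\ \text{subject to}\quad&\big\|\bar{\mathbb E}_B\Phi_\ell\Phi_\ell^\top-\mathbb E_\gamma[g_B\Phi_\ell\Phi_\ell^\top]\big\|\le\eta,\quad\|g_B\|_\gamma\le\Lambda\quad(B\in\mathcal B),\\ &\bar{\mathbb E}\,\Phi_{\ell+1}\Phi_{\ell+1}^\top\preceq LI .\end{aligned}$$
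Its output $\mathrm{GT}(\mathcal B,\ell,\eta)$ is the span of the eigenvectors of $\sum_B\mathbb E_\gamma[\nabla g_B\nabla g_B^\top]$ with eigenvalue above $\eta^2$.

The output has bounded dimension, and the transported data has nearly Gaussian moments in every direction orthogonal to it. The program need not undo the true shift. It is enough that no cheap transport can make a clustered direction look Gaussian.

### 3.1 Model optimization: algorithms

For $\omega\in(0,1)$, the *$\omega$-grid* of $\mathbb R^j$ consists of cubes of diameter at most $\omega$ that tile $[-\sqrt j/\omega^2,\sqrt j/\omega^2]^j$, together with one exterior cell. A random vector with second-moment matrix $I$ falls in the exterior cell with probability at most $\omega^4$.

**Algorithm 1 (several rounds).** Let $1/\omega$ be a large integer and $V_0=\{0\}$. For $t=0,\dots,1/\omega-1$:

1. Partition the samples according to the $\omega$-grid cell of their projection on $V_t$. Call the partition $\mathcal B$.
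2. Put $V_{t+1}=V_t+\mathrm{GT}(\mathcal B,\ell,\eta)+\operatorname{span}\{\sum_{i\in B}x_i:B\in\mathcal B\}$. Here $\ell$ and $\eta$ depend only on $\omega$, $r$ and $\dim V_t$.

Return the last subspace.

**Algorithm 2 (one round, $K$ components).** Compute $V=\mathrm{GT}(\mathcal B,K,\eta)$ for the one-block partition and a small constant $\eta$. For each $t$ in a net of the unit ball of $V$ with small constant mesh, compute
$$\hat b(t)=\frac1n\sum_i(x_i-\mathrm it)\,e^{\mathrm it\cdot x_i}.$$
Return the span of the real and imaginary parts of these vectors.

In both cases, let $\Pi$ give orthonormal coordinates on the returned subspace, and put $\Psi=\Pi H$. The labels are used only now: we take a majority vote in each cell of a fine grid on the range of $\Psi$.

The GT program is a semidefinite program of size polynomial in $n$ and $d^\ell$. Its feasible set is bounded, and $\tilde{\mathbb E}_i=\mathbb E_\gamma$ gives a strictly feasible point. It can therefore be solved to additive error $1/n$ in polynomial time. This error is absorbed by our estimates, and we ignore it.

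## 4 Theoretical guarantees and generalization bounds

The optimal risk is described by the following object, which does not involve $d$.

**Definition 4.1.** A *decoy of level $\alpha$* consists of an integer $j\ge0$ and jointly distributed $S,S'\in\mathbb R^j$, $W,W',G\in\mathbb R^r$ and $y$. We require that $((S,W),y)\sim P_{\pi,T}$ for some invertible $T$ of size $j+r$, that $G\sim\gamma$, and that:

- **(D1)** the coupling of $(S',W')$ with $(S,W)$ satisfies (1);
- **(D2)** $G$ is independent of $S'$, $\ \mathbb E[W'\mid S']=0$, and $\mathbb E(W'-G)(W'-G)^\top\preceq\alpha^2I$.

Its *value* is the Bayes risk of predicting $y$ from $S$. Let $F(\alpha)$ be the supremum of these values.

In a decoy, $W'$ can be read as a shift of the informative coordinates $W$ or as a shift of pure noise $G$.

**Theorem 4.2 (Optimal risk).** *Fix $\pi$, $\alpha\in[0,1)$ and $\varepsilon>0$.*

*(a) For all $\kappa$ and $\delta>0$ there are constants $k$ and $m_0$ such that the following holds for large $d$, every $P_0$ and every $\alpha$-shift $P_1$. With $n=d^k$ and $m\ge m_0$, Algorithm 1 runs in polynomial time, and with probability at least $1-\delta$ its risk is at most $F(\alpha+\varepsilon)+\varepsilon$.*

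*(b) There is a $\kappa$ such that, for every fixed $m$ and all large $d$, every learner has expected risk at least $F(\alpha)-\varepsilon$ for some $P_0$ and some $\alpha$-shift $P_1$. This holds even if the learner is given $P_1$ exactly and has unlimited time.*

Since $F$ is nondecreasing, the two bounds agree as $\varepsilon\to0$ for all but countably many $\alpha$. For two Gaussians, the point at which learning stops is explicit.

**Corollary 4.3 (Critical shift).** *In the two-Gaussian model, let*
$$\alpha^*=\tfrac12\,\mathcal W_2(\nu_\Delta,\gamma).$$
*If $\alpha\ge\alpha^*$, then $F(\alpha)=\frac12$. If $\alpha<\alpha^*$, then*
$$\mathcal Q\big(\Delta(1-\alpha^2/2)\big)\le F(\alpha)\le\mathcal Q(s_\alpha)<\tfrac12,\qquad s_\alpha=\min\{s\ge0:\mathcal W_2(\nu_\Delta,\nu_s)\le2\alpha\}.$$
*Hence boundedly many labels can give risk bounded away from $\frac12$ if and only if $\alpha<\alpha^*$, and polynomial time then suffices.*

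As $\Delta\to\infty$, $\alpha^*$ tends to $\frac12(2-2\sqrt{2/\pi})^{1/2}\approx0.318$. The exponent $k$ in Theorem 4.2 depends on $\varepsilon$. For small shifts, a fixed exponent gives the right order of error.

**Theorem 4.4 (Sample-efficient bound).** *Suppose $\zeta$ takes at most $K$ values, $K\ge2$. There are $\alpha_0,C>0$, depending only on $\pi$ and $K$, such that the following holds. If $\alpha\le\alpha_0$ and*
$$n\ge\big(d^K+\alpha^{2/(K-1)}d^{K+1}\big)\log^4d,$$
*then with probability $1-o(1)$, Algorithm 2 returns a map $\Psi$ with at most $C$ rows and*
$$R(\Psi)\le R^*+C\Big(\alpha^2+\frac{d\log^4d}{n}\Big).$$
*With $m\ge m_0(\varepsilon,\delta)$ labels, the final risk is at most $R(\Psi)+\varepsilon$ with probability at least $1-\delta$. In the two-Gaussian model, least squares on $\Psi X$ gives risk at most $R(\Psi)+C_\delta/m$ with the same probability.*

Neither algorithm needs the exact value of $\alpha$. We next show that both powers of $d$ are optimal.

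The *Gauss–Hermite mixture* has $r=1$ and $\zeta=\lambda U$, where $0<\lambda<1$ and $U$ follows the $K$-point Gauss quadrature rule of $\gamma$. Its components may be labeled in any way. For $K=2$ with opposite labels, it is the two-Gaussian model. *Hard at degree $D$* means that beating the best constant classifier would solve a testing problem on which polynomials of degree $D$ are asymptotically powerless (Definition A.1).

**Theorem 4.5 (Computational limits).** *Fix a Gauss–Hermite mixture with $K\ge2$ components and $\alpha>0$. Let $m=o(\sqrt d)$ and $D=o(d/\log d)$. Learning is hard at degree $D$ in each of the following cases:*

*(a) there is no shift, and $nD^{K-1}=o(d^K)$;*

*(b) $P_1$ is an $\alpha$-shift, and $nD^{K}=o(d^{K+1})$. This holds even if $P_1$ must be within $\alpha$ of the law of $X$ in both $\mathcal W_2$ and total variation;*

*(c) $P_1$ is a sliced $\alpha$-shift, and $n$ is arbitrary.*

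For two Gaussians, these barriers are purely computational.

**Proposition 4.6.** *In the two-Gaussian model, for all $\varepsilon,\delta>0$ there are $\alpha_1,C>0$ such that, under any sliced $\alpha_1$-shift, an inefficient learner with $n\ge Cd$ and $m\ge C$ has excess risk at most $\varepsilon$ with probability at least $1-\delta$.*

For two Gaussians, boundedly many labels and small fixed $\alpha$, the unlabeled sample sizes are as follows, up to logarithms.

| Shift | Sufficient with unlimited time | Efficient learners (low-degree tight) |
|---|---|---|
| none | $d$ | $d^2$ |
| $\mathcal W_2\le\alpha$ | $d$ | $d^3$ |
| $\alpha$-shift ($\mathcal W_2$ up to order $\alpha\sqrt d$) | $d$ | $d^3$ |
| sliced $\alpha$-shift | $d$ | hard for every $n$ |

## 5 Conclusion

Unlabeled data can be displaced arbitrarily, by a constant fraction of its spread in every direction, and still remove the dimension from the label complexity. We found the optimal risk and the critical shift, and showed that the computational price of a small shift is one factor of $d$ in unlabeled samples.

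The work is theoretical, and the programs are too large for practical use. The constants in Theorem 4.2(a) come from a compactness argument and are not explicit. Theorem 4.5 is evidence of hardness, not a lower bound against all efficient algorithms. The optimal dependence of $n$ on a vanishing $\alpha$ remains open, as does the range $\sqrt d\le m\le d$.

## References

- E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC, 2022.
- G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. JMLR, 2006.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. NeurIPS, 2019.
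- D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
- Z. Deng, L. Zhang, A. Ghorbani, J. Zou. Improving adversarial robustness via unlabeled out-of-domain data. AISTATS, 2021.
- I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
- D. Kane. Robust learning of mixtures of Gaussians. SODA, 2021.
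- A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.
- P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
- A. Kumar, R. Kannan. Clustering with spectral norm and the $k$-means algorithm. FOCS, 2010.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024.
- A. E. Nussbaum. Quasi-analytic vectors. Arkiv för Matematik, 1965.
- F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. ICML, 2019.
- T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. COLT, 2025.
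- M. Rudelson. Random vectors in the isotropic position. Journal of Functional Analysis, 1999.
- A. H. Saberi, A. Najafi, A. Heidari, M. H. Movasaghinia, S. A. Motahari, B. H. Khalaj. Out-of-domain unlabeled data improves generalization. ICLR, 2024.
- A. Ţifrea, G. Yüce, A. Sanyal, F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557, 2023.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A: Auxiliary definitions

**Definition A.1 (Low-degree hardness; see Kunisky et al., 2019).** For two laws $\mathsf H_0,\mathsf H_1$ of a dataset, let $\mathrm{Adv}_D=\sup_f\mathbb E_{\mathsf H_1}f/(\mathbb E_{\mathsf H_0}f^2)^{1/2}$. Here $f$ ranges over polynomials of degree at most $D$ in the features, with coefficients depending arbitrarily on the labels.

Learning is *hard at degree $D$* if for each $\varepsilon>0$ there is a pair with $\mathrm{Adv}_D\to1$ and the following property. Any learner that, on every instance, has risk at most $\min_{s=\pm1}\mathbb P(y=s)-\varepsilon$ with probability at least $2/3$ yields a test whose two error probabilities sum to at most $1/2$. The test calls the learner once and has polynomial overhead.

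Besides standard sub-Gaussian, contraction and VC bounds (Vershynin, 2018), we use three known facts.

**Fact A.2 (Rudelson, 1999, with symmetrization).** Let $Y_i\in\mathbb R^N$, $N\ge2$, be i.i.d. with $M=\mathbb EY_iY_i^\top$. Put $\tau=(\log N)\,\mathbb E\max_{i\le n}|Y_i|^2/n$. Then $\mathbb E\|\frac1n\sum_iY_iY_i^\top-M\|\le C(\sqrt{\tau\|M\|}+\tau)$.

**Fact A.3 (Nussbaum, 1965).** Let $\mathcal L$ be a linear functional on $\mathbb R[z_1,\dots,z_r]$ that is nonnegative on squares. If $\sum_{p\ge1}\mathcal L(z_k^{2p})^{-1/(2p)}=\infty$ for each $k$, then $\mathcal L$ is integration against a unique positive measure.

**Fact A.4 (Hypercontractivity).** If $\deg p\le k$, then $\|p^2\|_\gamma\le3^k\|p\|_\gamma^2$.

## Appendix B: Proofs of theorems

For the upper bounds, couple each $X_i'$ with a clean point $X_i=TZ_i$ as in (1), independently over $i$. Put
$$\tilde T=HT,\qquad x_i^\circ=\tilde TZ_i,\qquad e_n=\sqrt{d/n}\,\log^2d .$$
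We condition on the unlabeled sample and its clean counterpart, and work on the events of Auxiliary Lemmas 1–3. The number $a=(1+o(1))\alpha+e_n$ is the one in Auxiliary Lemma 1.

### Proof of Theorem 4.2(a)

We show that one of the rounds yields a decoy whose value is nearly the risk of the current subspace. In this proof, $C$ may depend on $\pi$ and $\alpha$, but not on $\omega$. Put $c=\sqrt{1-\alpha^2}$.

**Parameters.** Let $J$ be the number of cells of the $\omega$-grid of $\mathbb R^r$, and let $A_0\ge1$ bound the norms of the cube centers. In a round whose grid has $N_0$ cells, take $\ell\ge2$ and $\eta'$ from Auxiliary Lemma 4 with accuracy $\omega/(N_0JA_0)$. Take $\eta$ so small that the bound in Auxiliary Lemma 2(c) is at most $\min\{\eta',\omega/N_0\}$.

By induction on $t$, all dimensions and degrees are bounded by constants. Let $k=2\ell_{\max}+1$, where $\ell_{\max}$ bounds the degrees that can occur.

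**Step 1: choosing a round.** Let $\mathcal U=\tilde T^{-\top}\iota\mathbb R^r$, with orthonormal basis matrix $U$. Let $p_t$ be the orthogonal projection on $V_t$. The numbers $\|(p_{t+1}-p_t)U\|_F^2$ sum to at most $r$, so one of them is at most $r\omega$. Fix that $t$, and let $j=\dim V_t$.

Choose an $r$-dimensional space $\mathcal Z\subset V_{t+1}^\perp$ containing $(I-p_{t+1})\mathcal U$. Let $\Pi_0$ give orthonormal coordinates on $V_t\oplus\mathcal Z$, with those of $V_t$ first. Write $\Pi_0\tilde T=T_0O$, where $T_0$ is symmetric positive definite and $O$ has orthonormal rows. The eigenvalues of $T_0$ lie in $[1/2,C]$.

For a unit $e\in\mathbb R^r$, the vector $\tilde T^{-\top}\iota e$ is within $C\sqrt\omega$ of $V_t\oplus\mathcal Z$. Hence $\iota e$ is within $C\sqrt\omega$ of $\tilde T^\top(V_t\oplus\mathcal Z)$, which is the row space of $O$.

**Step 2: the in-domain part of the decoy.** By Auxiliary Lemma 3(a), the law of $(OZ,y)$ is within $C\omega$ of some $P_{\pi,O'}$ with $O'$ orthogonal. This holds in total variation and, for the features, in $\mathcal W_2$.

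Let $i$ be uniform on $\{1,\dots,n\}$. By Auxiliary Lemma 3(b) and gluing of couplings, we can construct $((S,W),y)\sim P_{\pi,T_0O'}$ with
$$\mathbb E\,|(S,W)-\Pi_0x_i^\circ|^2\le C\omega^2,\qquad\operatorname{Cov}(S,W)=T_0^2. \tag{2}$$
The returned subspace contains $V_t$. The total variation bound therefore gives
$$R(\Psi)\le(\text{Bayes risk of $y$ given }S)+C\omega. \tag{3}$$

**Step 3: condition (D1).** Write $\Pi_0x_i=(S'',W')$. Let $B$ be the block containing $i$, and put $S'=\mathbb E[S''\mid B]$. All block sums lie in $V_{t+1}$, so $\mathbb E[W'\mid B]=0$.

Fix a unit $v\in\mathbb R^{j+r}$, and set
$$f=v\cdot(S'',W'),\qquad f'=v\cdot(S',W'),\qquad f^\circ=v\cdot\Pi_0x_i^\circ.$$
The $x_i$ are white, conditional expectation contracts $L^2$, and $\mathbb ES'W'^\top=0$. Hence $\|f'\|_n\le1=\|f\|_n$, and so
$$\|f'-f^\circ\|_n^2\le\|f-f^\circ\|_n^2+2\,\mathbb E[(f-f')f^\circ].$$

On the cubes, $|f-f'|\le\omega$. The exterior cell has mass at most $\omega^4$. Moreover $\|f-f'\|_n\le1$, and $\mathbb E(f^\circ)^4\le C$ by Auxiliary Lemma 2(a). Hölder's inequality bounds the last term by $C\omega$.

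Auxiliary Lemma 1(a) gives $\|f-f^\circ\|_n\le a|T_0v|$. Together with (2) and $|T_0v|\ge1/2$, this proves (D1) at level $\alpha+C\sqrt\omega$.

**Step 4: condition (D2).** Split each block $B$ according to the $\omega$-grid cell $q$ of $W'$. Let $\mathcal L_{B,q}$ be $\frac1n\sum\tilde{\mathbb E}_i$, summed over this sub-block and restricted to polynomials in the coordinates $z_{\mathcal Z}$ of $z$ on $\mathcal Z$.

By Auxiliary Lemma 2(c), Auxiliary Lemma 4 applies to $(\mathcal L_{B,q})_q$ for each $B$. It gives measures $\lambda_{B,q}$ with the same masses, nearly the same first moments, and $\sum_q\lambda_{B,q}=\frac{|B|}n\gamma$. Given $i$, draw $G$ from the normalized measure of its sub-block. Then $G\sim\gamma$ is independent of $B$, and hence of $S'$.

Fix a unit $v\in\mathbb R^r$, and put $s=v\cdot z_{\mathcal Z}$. Auxiliary Lemma 2(b,c) gives, for large $d$,
$$\bar{\mathbb E}(s-v\cdot W')^2\le2-2c+\omega,\qquad|\bar{\mathbb E}s^2-1|\le2\omega,\qquad\bar{\mathbb E}s^4\le C.$$
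Since $\|v\cdot W'\|_n=1$, it follows that $\bar{\mathbb E}[(v\cdot W')s]\ge c-C\omega$.

Let $\hat W$ be the center of the cube containing $W'$, and $0$ on the exterior cell. Replacing $W'$ by $\hat W$ changes $\bar{\mathbb E}[(v\cdot W')s]$ by at most
$$\omega(\bar{\mathbb E}s^2)^{1/2}+(\omega^4\,\bar{\mathbb E}s^4)^{1/4}\le C\omega,$$
by Cauchy–Schwarz. The same bound holds for $\mathbb E[(v\cdot W')(v\cdot G)]$. After this replacement, the two quantities differ by at most $\omega$, by our choice of accuracy. Thus $\mathbb E[(v\cdot W')(v\cdot G)]\ge c-C\omega$, and
$$\mathbb E\,(v\cdot(cW'-G))^2\le c^2+1-2c^2+C\omega=\alpha^2+C\omega .$$

**Conclusion.** Multiplying $S,W,S',W'$ by $c$ changes neither (D1) nor the value. We obtain a decoy of level $\alpha+C\sqrt\omega$. By (3), $R(\Psi)\le F(\alpha+C\sqrt\omega)+C\omega$. Take $\omega$ small and apply Auxiliary Lemma 3(c). ∎

### Proof of Theorem 4.2(b)

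Take a decoy of value at least $F(\alpha)-\varepsilon/2$, and let $N=\lfloor(d-j)/r\rfloor$. Leftover coordinates will be independent standard Gaussians and are not shifted.

Let $P_1$ be the law of $(S',W_1',\dots,W_N')$, where the $W_l'$ are conditionally independent copies of $W'$ given $S'$. For $k\le N$, let $P_0^{(k)}$ be the law of
$$\big((S,G_1,\dots,G_{k-1},W,G_{k+1},\dots,G_N),\,y\big),$$
where the $G_l\sim\gamma$ are independent of each other and of $(S,W,y)$. After a common rescaling, these laws belong to our model with a constant $\kappa$.

We claim that $P_1$ is an $\alpha$-shift of every $P_0^{(k)}$. Draw $(S,W,y,S',W_k')$ from the decoy. For each $l\ne k$, independently draw $(W_l',G_l)$ from the law of $(W',G)$ given $S'$. By (D2), the $G_l$ have the required joint law. Also, each $W_l'-G_l$ has mean zero given all the other draws. The second-moment matrix of the displacement is therefore block diagonal, and (D1) and (D2) give (1).

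Let $k$ be uniform, so that $P_1$ carries no information about it. Let $P_\varnothing$ be obtained from $P_0^{(k)}$ by replacing $W$ with an independent standard Gaussian. Consider the $m$ training points together with one test point. Their likelihood ratio with respect to $P_\varnothing^{\otimes(m+1)}$ is an average of $N$ terms, one for each $k$. Given the $S$-coordinates and the labels, these terms are i.i.d. with mean one. By the law of large numbers in $L^1$, the two laws converge in total variation as $N\to\infty$.

Under $P_\varnothing$, no learner has risk below the value of the decoy. So the risk averaged over $k$ is at least $F(\alpha)-\varepsilon$ for large $d$. ∎

### Proof of Corollary 4.3

For $\alpha\ge\alpha^*$, take $j=0$, couple $W=\xi$ optimally with $G$, and put $W'=(W+G)/2$. This is a decoy of value $\frac12$.

Now let $\alpha<\alpha^*$, and take any decoy of level $\alpha$. Choose $\theta=(\theta_1,\theta_2)$ with $\theta\cdot(S,W)=\xi$, and put $\xi'=\theta\cdot(S',W')$. By (D1), the angle between $\xi$ and $\xi'$ in $L^2$ is at most $\arcsin\alpha$.

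Redraw $(W',G)$ given $S'$, independently of everything else, and call the result $(W_1',G_1)$. Then $\xi''=\theta\cdot(S',W_1')$ has the law of $\xi'$. Put $\chi=\theta_1\cdot S+\theta_2G_1$. The block-diagonal computation in the previous proof gives $\mathbb E(\xi''-\chi)^2\le\alpha^2\,\mathbb E\chi^2$.

Glue the two couplings along $\xi'=\xi''$. The angle between $\xi$ and $\chi$ is then at most $2\arcsin\alpha$. Hence $\xi$ and $\chi/(\mathbb E\chi^2)^{1/2}$ are at $L^2$-distance at most $2\alpha$.

The normalized $\chi$ has law $\nu_s$, where $s$ is its signal-to-noise ratio. Therefore $s\ge s_\alpha$. Since $\chi$ is a function of $S$ plus independent noise, the value of the decoy is at most $\mathcal Q(s)\le\mathcal Q(s_\alpha)$. Continuity of $s\mapsto\nu_s$ gives $s_\alpha>0$.

For the lower bound, let $S'=\xi$ and $W'=G$ be independent. Let $(S,W)$ be their rotation by the angle whose cosine is $1-\alpha^2/2$. This is a decoy of level $\alpha$, and the signal-to-noise ratio of $S$ is at most $\Delta(1-\alpha^2/2)$. The final assertion follows from Theorem 4.2. ∎

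### Proof of Theorem 4.4

Take $\alpha_0$ small enough that $a\le1/2$ for large $d$. The assumption on $n$ gives
$$\alpha^2\Big(\frac{d^{K+1}\log^2d}n\Big)^{K-1}=o(1),\qquad e_n^2\Big(\frac{d^{K+1}\log^2d}{n}\Big)^{K-1}=\frac{d^{K^2}\log^{2K+2}d}{n^K}=o(1).$$
Hence $a^2L^{K-1}\le C\alpha_0^2+o(1)$.

**Step 1: $V$ nearly contains the means.** Fix a unit $v\perp V$. Put $s=v\cdot z$, $s^\circ=v\cdot x_i^\circ$ and $u=s-s^\circ$. Auxiliary Lemmas 1 and 2 and the last constraint of the program give
$$\bar{\mathbb E}u^2\le Ca^2,\qquad\bar{\mathbb E}u^{2K+2}\le CL,\qquad\bar{\mathbb E}(s^\circ)^{2K}\le C.$$

For each $i$, the inequalities below are polynomial inequalities in the single variable $s$. We may therefore apply $\bar{\mathbb E}$ to them. First, $u^{2K}\le\tau^{K-1}u^2+u^{2K+2}/\tau$ for every $\tau>0$. Taking $\tau=(L/a^2)^{1/K}$ gives
$$\bar{\mathbb E}u^{2K}\le C(a^2L^{K-1})^{1/K}.$$
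Second, for $p\le2K$ and $\theta\in(0,1)$,
$$\pm\big(s^p-(s^\circ)^p\big)\le C\theta\big(1+(s^\circ)^{2K}\big)+C\theta^{-2K}u^{2K}.$$
To check this, expand $(s^\circ+u)^p$ and distinguish whether $|u|\le\theta(1+|s^\circ|)$.

By Auxiliary Lemma 2(c), $\bar{\mathbb E}s^p$ is within $C\eta$ of the $p$-th Gaussian moment. By Auxiliary Lemma 2(a), $\bar{\mathbb E}(s^\circ)^p=\mathbb E(w\cdot Z)^p+o(1)$, where $w=\tilde T^\top v$. Choose $\eta$ and $\theta$ small, and then $\alpha_0$ small. The first $2K$ moments of $w\cdot Z$ are then as close to Gaussian as we wish, uniformly in $v$. Its cumulants of orders $3,\dots,2K$, which equal those of $(\iota^\top w)\cdot\zeta$, are accordingly small.

For $e\ne0$, the variable $e\cdot\zeta$ is nonconstant and has at most $K$ atoms. One of these cumulants is therefore nonzero. Otherwise $e\cdot\zeta$ would share $2K$ moments with a nondegenerate Gaussian, although the square of a nonzero degree-$K$ polynomial vanishes on its atoms. By compactness and homogeneity, one of these cumulants has absolute value at least $|e|^{2K}/C$ when $|e|\le2$.

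Thus, for any prescribed $\theta_1>0$, we can ensure $|\iota^\top\tilde T^\top v|\le\theta_1$ for all unit $v\perp V$. Equivalently,
$$\operatorname{dist}(\tilde T\iota e,V)\le\theta_1|e|\qquad(e\in\mathbb R^r). \tag{4}$$

**Step 2: refinement to accuracy $O(a)$.** Let $\psi(e)=\exp(|e|^2/2)\,\mathbb E\exp(\mathrm ie\cdot\xi)$. Differentiating the characteristic function of $Z$ gives
$$b(w):=\mathbb E[(Z-\mathrm iw)e^{\mathrm iw\cdot Z}]=-\mathrm i\,e^{-|w|^2/2}\,\iota\nabla\psi(\iota^\top w).$$
So the real and imaginary parts of $b(w)$ always lie in $\iota\mathbb R^r$.

These parts span $\iota\mathbb R^r$ as $w$ ranges over the ball of radius $1/2$ in $\iota\mathbb R^r$. If they did not, analyticity would make $\psi$ constant along some direction $e$, and $e\cdot\xi$ would be Gaussian. Step 1 rules this out.

Fix points $w_1,\dots,w_r$ in this ball, and one part of each $b(w_l)$, so that the chosen parts form a basis. By continuity, there is $\theta_0>0$ such that they still form a basis, with bounded inverse, when each $w_l$ is moved by at most $\theta_0$ in $\mathbb R^d$.

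Both $\tilde T^\top\tilde T$ and $\tilde T\tilde T^\top$ equal $I+O(a)$. By (4), if $\theta_1$, $\alpha_0$ and the mesh are small, the net contains points $t_l$ with $|\tilde T^\top t_l-w_l|\le\theta_0$.

We claim that, uniformly over $|t|\le1$,
$$\hat b(t)=\tilde T\,b(\tilde T^\top t)+O(a). \tag{5}$$
There are three sources of error.

- Replacing $x_i$ by $x_i^\circ$ changes $v\cdot\hat b(t)$, for unit $v$, by at most $\|v\cdot(x-x^\circ)\|_n+(1+\|v\cdot x^\circ\|_n)\|t\cdot(x-x^\circ)\|_n=O(a)$.
- With probability $1-o(1)$, the empirical means of $e^{\mathrm iw\cdot Z}$ and $(v\cdot Z)e^{\mathrm iw\cdot Z}$ are within $C\sqrt{d\log d/n}\le a$ of their expectations for all $|v|,|w|\le2$. This follows from sub-Gaussian concentration on $1/n$-nets. The means are $O(1)$-Lipschitz in $(v,w)$, because the empirical second-moment matrix of $Z$ is bounded.
- Replacing $t$ by $\tilde T\tilde T^\top t$ in the prefactor costs $O(a)$.

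By (5), for each unit $e\in\mathbb R^r$, the returned subspace contains a vector $v=\tilde T\iota e+O(a)$. Then $\tilde T^\top v=\iota e+O(a)$. Auxiliary Lemma 3(a) gives $R(\Psi)\le R^*+Ca^2$. The number of rows of $\Psi$ is at most twice the size of the net, which is bounded.

**Step 3: labels.** The general claim is Auxiliary Lemma 3(c). In the two-Gaussian model, $(\Psi X,y)$ is again a two-Gaussian model. Its dimension and condition number are bounded, and its mean is bounded away from zero. The population least-squares vector is a Bayes direction, and its empirical version is within $C_\delta/\sqrt m$ of it with probability at least $1-\delta$. The risk is smooth near this minimizer, so the excess is at most $C_\delta/m$ after enlarging $C_\delta$. ∎

### Proof of Theorem 4.5

Let $\nu$ be the law of $\xi$. Gauss quadrature is symmetric and exact up to degree $2K-1$, and its $2K$-th moment falls short by $K!$. Hence $\nu$ has the Gaussian moments of all orders up to $2K+1$, except that its $2K$-th moment is too small by $\vartheta=\lambda^{2K}K!$.

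We use the hypotheses of Auxiliary Lemma 5, with $O(1/\varepsilon^2)$ extra labeled samples held out. Under $\mathsf H_0$, the labels are independent of the features, so no classifier beats the best constant one. Whenever $\mathsf H_1$ produces a valid instance, running the learner and measuring its held-out error gives the required test. It remains to choose the law $A$ in that lemma.

(a) Take $A=\nu$ and $\ell=K$.

(b) For a large constant $t$, put
$$A=\nu+\frac{\vartheta}{2t^{2K}}(\delta_t+\delta_{-t})+q_t(z)\mathbf 1_{[-1,1]}(z)\,dz .$$
Here $q_t$ is the unique polynomial of degree at most $2K+1$ such that $\int_{-1}^1z^pq_t\,dz$ equals $-\vartheta t^{p-2K}$ for even $p\le2K-2$, and equals $0$ for all other $p\le2K+1$.

Then $\sup_{[-1,1]}|q_t|=O(t^{-2})$. The density of $\nu$ is bounded below on $[-1,1]$, so $A$ is a probability measure for large $t$. It is sub-Gaussian and matches $2K+1$ Gaussian moments.

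Moreover $\int(1+z^2)\,d|A-\nu|=O(t^{-2})$. Leaving the common mass in place shows that both the total variation distance and $\mathcal W_2^2(A,\nu)$ are $O(t^{-2})$. The same bounds hold in $\mathbb R^d$, since only the hidden coordinate moves. Take $t$ large and $\ell=K+1$.

(c) Take $A=\nu$ and $\ell=K$, with $N=\lceil d\log d\rceil$ unlabeled samples. Then $ND^{K-1}=o(d^K)$, so the lemma applies. The test defines $P_1$ to be the empirical law of these $N$ points, and gives the learner as many draws from it as requested. Under $\mathsf H_1$, Auxiliary Lemma 3(b) shows that $P_1$ is a sliced $\alpha$-shift with probability $1-o(1)$. ∎

### Proof of Proposition 4.6

Let $\varphi(t)=\mathbb E\cos(t\cdot X)=\cos(t\cdot\mu)\,e^{-t^\top\Sigma t/2}$. For $|t|\le\kappa^{-1/2}$ we have $|t\cdot\mu|\le1$ and $t^\top\Sigma t\le1$, so $\varphi$ is bounded below on this ball. Cosine is 1-Lipschitz. The sliced condition and the contraction inequality therefore show that $\frac1n\sum_i\cos(t\cdot X'_i)$ is uniformly within $\alpha_1+C_\delta\sqrt{d/n}$ of $\varphi$, with probability at least $1-\delta/2$.

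Choose any $(\hat\mu,\hat\Sigma)$ in the model that fits the data this well. With $s=|t\cdot\mu|$,
$$\log\varphi(t)-4\log\varphi(t/2)=\log\cos s-4\log\cos(s/2),$$
which is continuous and strictly decreasing on $[0,1]$. As the fitting error tends to zero, it follows that $\hat\mu\hat\mu^\top-\mu\mu^\top$, and then $\hat\Sigma-\Sigma$, tend to zero in operator norm, uniformly in $d$. One of the directions $\pm\hat\Sigma^{-1}\hat\mu$ is nearly optimal, and boundedly many labels select it. ∎

## Appendix C: Auxiliary lemmas

**Auxiliary Lemma 1 (Preprocessing).** *Let $\alpha$ be bounded away from $1$. With probability $1-o(1)$, the following hold for some $a=(1+o(1))\alpha+e_n$.*

*(a) For all $v$, $\|v\cdot(x-x^\circ)\|_n\le a|\tilde T^\top v|$. The singular values of $\tilde T$ lie in $[\frac1{1+a},\frac1{1-a}]$.*

*(b) There is an orthogonal matrix $O_*$ such that, for all unit $v$,*
$$\|v\cdot(x-O_*Z)\|_n\le a_*:=\big(2-2\sqrt{1-a^2}\big)^{1/2}+e_n\le3a.$$

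*Proof.* Put $Y=T^{-1}X'$. Before truncation, $\mathbb E(Y-Z)(Y-Z)^\top\preceq\alpha^2I$. A point is replaced only if $|Z|^2$ or $|Y-Z|^2$ exceeds $d\log^2d/(4\kappa)$. This has probability $p\le4\kappa\alpha^2/\log^2d+e^{-d}$.

On that event the new displacement is $-Z$. By sub-Gaussianity, it contributes at most $Cp\log d+1/n$ to the second moment in any unit direction. So after truncation,
$$\|\mathbb E(Y-Z)(Y-Z)^\top\|\le(1+o(1))\alpha^2+2/n,\qquad|Y|^2\le d\log^2d.$$
Fact A.2 applies with $\tau=O(d\log^3d/n)=o(e_n^2)$. By Markov's inequality, $\|w\cdot(Y-Z)\|_n\le(a-e_n/2)|w|$ for all $w$, with probability $1-o(1)$. Since $x_i=\tilde TY_i$, this proves the first claim.

Let $\bar Z_i=(\frac1n\sum_lZ_lZ_l^\top)^{-1/2}Z_i$. Sub-Gaussian covariance estimation gives $\|w\cdot(\bar Z-Z)\|_n\le e_n|w|/2$. Hence $\|w\cdot(Y-\bar Z)\|_n\le a|w|$. The identity $|v|=\|(\tilde T^\top v)\cdot Y\|_n$ now gives the bounds on the singular values.

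For (b), let $M=\frac1n\sum_ix_i\bar Z_i^\top$. For unit $w$, $|Mw|$ is the empirical norm of the projection of $w\cdot\bar Z$ on the span of the coordinates of $x$. This span contains $w\cdot Y$, so $|Mw|\ge\sqrt{1-a^2}$.

Take the polar decomposition $M=M_+O_*$, in which $M_+\succeq\sqrt{1-a^2}\,I$. Then
$$\|v\cdot(x-O_*\bar Z)\|_n^2=2-2v^\top M_+v\le2-2\sqrt{1-a^2}.$$
Replacing $\bar Z$ by $Z$ adds at most $e_n/2$ to the norm. ∎

**Auxiliary Lemma 2 (The program).** *Fix $\ell\ge2$ and $\eta>0$. Suppose either that $\mathcal B$ has one block and $n\ge d^\ell\log^4d$, or that $\mathcal B$ is any data-dependent partition and $n\ge d^{2\ell+1}$. For $\Lambda(\ell,\pi)$ large enough, the following hold with probability $1-o(1)$.*

*(a) Uniformly over unit $w$, the empirical moments of $w\cdot Z$ of order at most $2\ell$ are within $o(1)$ of their expectations. The empirical moment of order $2\ell+2$ is at most $CL$.*

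*(b) The optimal value of the program is at most $a_*^2$.*

*(c) The output has dimension at most $2\ell|\mathcal B|\Lambda^2/\eta^2$. If $\mathcal Z$ is orthogonal to the output and $\dim\mathcal Z\le r$, then in any orthonormal coordinates on $\mathcal Z$,*
$$|\bar{\mathbb E}_Bh_\beta(z_{\mathcal Z})|\le C_{\ell,r}\,\eta\qquad(B\in\mathcal B,\ 1\le|\beta|\le2\ell).$$

*Proof.* For fixed $k$, let $g^{(k)}=\sum_{|\beta|\le2k}\mathbb E[h_\beta(Z)]\,h_\beta$. Only indices supported on the first $r$ coordinates contribute, so $\|g^{(k)}\|_\gamma\le C_k$. We have
$$M_k:=\mathbb E\,\Phi_k(Z)\Phi_k(Z)^\top=\mathbb E_\gamma[g^{(k)}\Phi_k\Phi_k^\top],$$
and Fact A.4 gives $\|M_k\|\le3^kC_k$.

Mehler's formula states that
$$\sum_\beta\rho^{|\beta|}h_\beta(z)^2=(1-\rho^2)^{-d/2}\exp\big(\rho|z|^2/(1+\rho)\big).$$
Taking $\rho=1/(d+|z|^2)$ gives $|\Phi_k(z)|^2\le e^2(d+|z|^2)^k$. Thus Fact A.2 applies to the empirical version $\hat M_k$ of $M_k$, with $\tau=O(d^k\log d/n)$.

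By Markov's inequality, with probability $1-o(1)$ we have $\|\hat M_\ell-M_\ell\|=o(1)$ and $\|\hat M_{\ell+1}\|\le L$. This gives (a). In the second case we also have $\|\hat M_{2\ell}\|\le\Lambda^2$.

For (b), let $\tilde{\mathbb E}_i$ be evaluation at $O_*Z_i$. Its cost is at most $a_*^2$. Rotations act orthogonally on $\Phi_k$, so it suffices to check the constraints for the points $Z_i$ themselves. In the first case, take $g=g^{(\ell)}$.

In the second case, define $g_B$ by $\mathbb E_\gamma[g_Bq]=\frac1n\sum_{i\in B}q(Z_i)$ for all $q$ of degree at most $2\ell$. The first constraint then holds with error zero. Also $|\mathbb E_\gamma[g_Bq]|\le\|q(Z)\|_n\le\Lambda\|q\|_\gamma$, so $\|g_B\|_\gamma\le\Lambda$.

For (c), the dimension bound follows from $\mathbb E_\gamma|\nabla g_B|^2\le2\ell\Lambda^2$. Every unit $v\in\mathcal Z$ has $\|\partial_vg_B\|_\gamma\le\eta$. Gaussian integration by parts then gives $|\mathbb E_\gamma[g_Bh_\beta(z_{\mathcal Z})]|\le\eta$ for $\beta\ne0$. Finally, $h_\beta(z_{\mathcal Z})$ is a linear combination, with bounded coefficients, of products of two Hermite polynomials on $\mathcal Z$ of degree at most $\ell$. The first constraint transfers the bound to $\bar{\mathbb E}_B$. ∎

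**Auxiliary Lemma 3 (Projections).** *Let $O$ range over $N\times d$ matrices with orthonormal rows.*

*(a) Suppose every unit vector of $\iota\mathbb R^r$ is within $\theta<1$ of the row space of $O$. Then for some orthogonal $O'$, the law of $(OZ,y)$ is within $C\theta^2$ of $P_{\pi,O'}$, in total variation and, for the features, in $\mathcal W_2$. The constant $C$ does not depend on $N$. In particular, the Bayes risk given $OZ$ is at most $R^*+C\theta^2$.*

*(b) If $N$ is fixed and $n/d\to\infty$, then the $\mathcal W_2$-distance between the empirical law of the $OZ_i$ and the law of $OZ$ tends to zero in probability, uniformly in $O$.*

*(c) Suppose $\Psi=\Pi H$ has boundedly many rows and Auxiliary Lemma 1(a) holds. Then majority vote on a fine enough grid, with $m\ge m_0(\varepsilon,\delta)$, has risk at most $R(\Psi)+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* (a) Put $A=O\iota$. Given $(\zeta,y)$, the vector $OZ$ is Gaussian with mean $A\zeta$ and covariance
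$$I-A(I-\Gamma)A^\top\succeq\lambda_{\min}(\Gamma)I.$$
The singular values of $A$ lie in $[\sqrt{1-\theta^2},1]$, so its polar factor $A'$ is an isometry with $\|A-A'\|\le\theta^2$.

Replacing $A$ by $A'$ gives a law $P_{\pi,O'}$. It moves the conditional mean by $O(\theta^2)$. It moves the covariance by $O(\theta^2)$ in Frobenius norm, since the change has rank at most $2r$. Both distances between the conditional Gaussians are therefore $O(\theta^2)$.

(b) Intersections of $N$ halfspaces have VC dimension $O(d)$, so the distribution functions converge uniformly in $O$. So do the second moments. Along any sequence of matrices $O$, pass to a subsequence on which $O\iota$ converges. The empirical and population laws then have the same weak limit and the same limiting second moment. Their $\mathcal W_2$-distance therefore tends to zero.

(c) The class-conditional densities of $\Psi X$ are mixtures of Gaussians with bounded means, and with covariances bounded above and below. Their gradients are thus bounded in $L^1$. Averaging them over the cubes of the $\omega$-grid changes them by $O(\omega)$ in $L^1$, and the exterior cell has mass $O(\omega^4)$. So some classifier that is constant on cells has risk $R(\Psi)+O(\omega)$. Majority vote is empirical risk minimization over this finite class, and the labeled samples are independent of $\Psi$. Hoeffding's inequality finishes the proof. ∎

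**Auxiliary Lemma 4 (From pseudo-expectations to measures).** *For all $r,J$ and $\varepsilon_0>0$, there are $\ell$ and $\eta'>0$ with the following property. Let $\mathcal L_1,\dots,\mathcal L_J$ be linear functionals on polynomials of degree at most $2\ell$ on $\mathbb R^r$, each nonnegative on squares. Suppose that*
$$w:=\sum_q\mathcal L_q(1)\le1,\qquad\Big|\sum_q\mathcal L_q(h_\beta)\Big|\le\eta'\quad(1\le|\beta|\le2\ell).$$
*Then there are positive measures $\lambda_q$ with*
$$\sum_q\lambda_q=w\gamma,\qquad\lambda_q(\mathbb R^r)=\mathcal L_q(1),\qquad\Big|\int z\,d\lambda_q-\mathcal L_q(z)\Big|\le\varepsilon_0.$$

*Proof.* Suppose not, and take counterexamples $\mathcal L_q^{(k)}$ with $\ell=k$ and $\eta'=1/k$. For each monomial and all large $k$,
$$\mathcal L^{(k)}_q(z^\beta)^2\le\mathcal L_q^{(k)}(z^{2\beta})\le\sum_{q'}\mathcal L_{q'}^{(k)}(z^{2\beta}),$$
and the right side is bounded in $k$. A diagonal subsequence therefore converges to functionals $\mathcal L_q^\infty$ on all polynomials. These are nonnegative on squares and sum to $w^\infty\mathbb E_\gamma$.

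In particular $\mathcal L_q^\infty(z_l^{2p})\le(2p-1)!!$. By Fact A.3, each $\mathcal L_q^\infty$ is given by a measure. By uniqueness, these measures sum to $w^\infty\gamma$. They therefore have the form $f_q\gamma$, with $f_q\ge0$ and $\sum_qf_q=w^\infty$.

Choose $\theta_k\to1$ in $[0,1]$ so that $c_{q,k}:=\mathcal L_q^{(k)}(1)-\theta_k\mathcal L_q^\infty(1)\ge0$ for all $q$. The measures $(\theta_kf_q+c_{q,k})\gamma$ have the required sum and masses. Their first moments equal $\theta_k\mathcal L_q^\infty(z)$, which is within $\varepsilon_0$ of $\mathcal L_q^{(k)}(z)$ for large $k$. This is a contradiction. ∎

**Auxiliary Lemma 5 (Low-degree bound).** *Let $r=1$, and let $A$ be a fixed sub-Gaussian law that matches the first $2\ell-1$ Gaussian moments. Under $\mathsf H_1$, draw a uniform unit vector $u\in\mathbb R^d$. The $m$ labeled samples have $(u\cdot X,y)\sim\pi$, and the $n$ unlabeled samples have $u\cdot X'\sim A$. All components orthogonal to $u$ are independent standard Gaussians. Under $\mathsf H_0$, all features are standard Gaussian and independent of the labels, whose law is unchanged. If $m=o(\sqrt d)$, $D=o(d)$ and $nD^{\ell-1}=o(d^\ell)$, then $\mathrm{Adv}_D\to1$.*

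*Proof.* Put $a_k=(\mathbb E_Ah_k)^2$ and $b_k=\mathbb E\big(\mathbb E[h_k(\xi)\mid y]\big)^2$. Then $a_0=b_0=1$, and $a_k=0$ for $1\le k<2\ell$. The formula $\sqrt{k!}\,h_k(z)=\mathbb E(z+\mathrm iG)^k$ and sub-Gaussianity give $a_k,b_k\le C^k$.

Expand in the Hermite basis, and use $\mathbb E_\gamma[h_k(u\cdot z)h_l(u'\cdot z)]=\mathbf 1_{k=l}(u\cdot u')^k$. With $u,u'$ independent, this gives
$$\mathrm{Adv}_D^2=\sum_{t=0}^D\mathbb E(u\cdot u')^t\;[\tau^t]\Big(\sum_kb_k\tau^k\Big)^m\Big(\sum_ka_k\tau^k\Big)^n,$$
where $[\tau^t]$ extracts a coefficient. Also $0\le\mathbb E(u\cdot u')^t\le(t/d)^{t/2}$.

Fix $M>2$. For $t\ge1$, bound the coefficient by $\tau^{-t}$ times the value of the series at $\tau=M\sqrt{t/d}=o(1)$. The $t$-th term is then at most
$$M^{-t}\exp\big(2Cm\tau+2n(C\tau)^{2\ell}\big)\le M^{-t}\exp\Big(t\Big[\frac{2CMm}{\sqrt d}+\frac{2(CM)^{2\ell}nD^{\ell-1}}{d^\ell}\Big]\Big).$$
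The bracket tends to zero, so $\limsup\mathrm{Adv}_D^2\le M/(M-1)$. Letting $M\to\infty$ completes the proof. ∎
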